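# Empirical processes indexed by pregaussian classes of smooth functions

Claude

*Autonomous unpublished manuscript*

We determine the distributions for which continuity of the Gaussian limit is the only obstacle to the invariance principle for a class of smooth functions. Consider the bounded Lipschitz ball of a separable metric space ($s=1$), or the Hölder ball of any order $s>0$ on $\mathbb R^d$. Every pregaussian subclass is Donsker if and only if the $s$-th moment of the nearest neighbour distance, truncated at one, is $O(n^{-1/2})$. If this moment has exact order $n^{-\theta}$ with $0<\theta<\frac12$, the worst rate of uniform convergence over subclasses of Gaussian width at most one is $(n^2\log n)^{-\theta/(1+2\theta)}$. An application is made to the empirical characteristic function on bounded sets of frequencies.

*AMS Subj. Class.:* 60F17, 60B12, 62E20

*Keywords:* empirical process, pregaussian class, nearest neighbour distance, empirical characteristic function

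## 0. Introduction

Let $\xi_0,\xi_1,\dots$ be independent with law $\mu$, let $\mu_n$ be the empirical measure of $\xi_1,\dots,\xi_n$, and put
$$\alpha_n(f)=n^{1/2}\big(\mu_n(f)-\mu(f)\big),\qquad f\in\mathcal F .$$
The finite dimensional distributions of $\alpha_n$ converge to those of a centered Gaussian process $G$ with covariance $\mu(fg)-\mu(f)\mu(g)$. The class $\mathcal F$ is *pregaussian* if $G$ has a tight version in $\ell^\infty(\mathcal F)$. It is *Donsker* if, in addition, $\alpha_n$ converges to $G$ in distribution in this space.

Stute [15] studied classes on the real line in which the functions and their first derivatives are uniformly bounded, and the derivatives are equicontinuous on compacta. Call these *Stute classes*. He gave conditions on $\mu$ alone under which all of them are Donsker. Giné and Zinn [5] then showed that the bounded Lipschitz ball on the line is Donsker if and only if
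$$\sum_j p_j^{1/2}<\infty,\qquad p_j=\mu[j,j+1). \tag{0.1}$$
Hölder and Besov balls were treated in [2, 12, 17].

These results concern the whole ball. A given class may be much smaller, and it may be pregaussian although (0.1) fails. Since the pregaussian property is necessary in any case, we ask how far the condition on $\mu$ can be relaxed once it is granted. Classes which are pregaussian but not Donsker are well known; see [12] for Besov balls. The criteria in [1, 4, 16] add a further hypothesis to be checked class by class, while [11, 13] modify the empirical process. We are not aware of an earlier answer in terms of $\mu$ alone.

For Stute classes the answer is
$$p_k^*=O(k^{-2}), \tag{0.2}$$
where $(p_k^*)$ is the decreasing rearrangement of $(p_j)$. Under (0.2) every pregaussian Stute class is Donsker. If (0.2) fails, we construct a pregaussian Stute class on which $\alpha_n$ is not even stochastically bounded. The Cauchy law satisfies (0.2) but not (0.1).

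This is a special case of Theorem 1.1, which covers Lipschitz functions on any separable metric space and Hölder functions of any order on $\mathbb R^d$, for arbitrary $\mu$. It shows, for instance, that under any compactly supported law on $\mathbb R^d$ a class with the critical smoothness $d/2$ is Donsker as soon as it is pregaussian. In Section 2 we find the exact worst rate of convergence when the nearest neighbour moment decays like $n^{-\theta}$, $0<\theta\le\frac12$. Section 3 deals with the empirical characteristic function.

## 1. The invariance principle

We treat two cases together.

**(L)** $(S,\rho)$ is a separable metric space with $\rho\le1$, $s=1$, and $\mathcal B$ consists of all $f$ with $|f|\le1$ and $|f(x)-f(y)|\le\rho(x,y)$.

**(H)** $S=\mathbb R^d$, $\rho(x,y)=|x-y|_\infty\wedge1$, $s>0$ and $m=\lceil s\rceil-1$. Here $\mathcal B$ consists of all $f$ whose partial derivatives of order at most $m$ are bounded by one, and whose derivatives of order $m$ are Hölder continuous with exponent $s-m$ and constant one.

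Truncating a metric at one changes the bounded Lipschitz ball by at most a factor two, so $\rho\le 1$ is no restriction in (L). Let $\mu$ be a Borel probability measure on $S$, and put
$$e_n=\mathbb E\min_{1\le i\le n}\rho(\xi_0,\xi_i)^s .$$

**Theorem 1.1.** *In either case, (L) or (H), the following are equivalent.*

(a) $e_n=O(n^{-1/2})$.

(b) *Every pregaussian class $\mathcal F\subset\mathcal B$ is Donsker.*

(c) *For every pregaussian class $\mathcal F\subset\mathcal B$, the sequence $\sup_{f\in\mathcal F}|\alpha_n(f)|$ is stochastically bounded.*

Some comments on (a) are in order. In case (L), let $L_n$ be the length of the shortest path through $\xi_1,\dots,\xi_n$. Every point is an endpoint of an edge of this path. Also, the path is at most twice as long as the tree which joins each point to its nearest predecessor. Hence, for $n\ge2$,
$$\tfrac n2\,e_{n-1}\le\mathbb EL_n\le2\sum_{k<n}e_k . \tag{1.1}$$
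So (a) says that the expected length of the travelling salesman's route is $O(n^{1/2})$.

Applied to the dual unit ball, the theorem also gives a criterion valid in every separable Banach space. A bounded, centered, pregaussian random variable satisfies the central limit theorem if independent copies of it obey $\mathbb E\min_{1\le i\le n}\|X_0-X_i\|=O(n^{-1/2})$.

In case (H), write $p_j$, $j\in\mathbb Z^d$, for the masses of the unit lattice cubes.

**Corollary 1.2.** *In case (H), the statements of Theorem 1.1*

(i) *are equivalent to (0.2) if $s>d/2$;*

(ii) *hold if $s=d/2$ and $\sum_jp_j^{1/2}<\infty$;*

(iii) *fail if $s<d/2$ and $\mu$ is not singular with respect to Lebesgue measure.*

*In particular, every pregaussian Stute class is Donsker if and only if (0.2) holds.*

Part (ii) cannot be read off from a strong approximation on $\mathcal B$. For $s=d/2$ and a density bounded above and below on some cube, the error of every coupling with $G$ stays of at least constant order [7].

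We now fix notation. The class $\mathcal B$ is convex, symmetric and totally bounded in $L^2(\mu)$. By equicontinuity, suprema over its subclasses may be taken over countable sets. We write $\|\cdot\|_{\mathcal F}$ for the supremum norm on $\mathcal F$. Let $W$ be the isonormal process on $L^2(\mu)$, so that $G(f)=W(f)-\mu(f)W(1)$, and put
$$\gamma(\mathcal F)=\mathbb E\|W\|_{\mathcal F},\qquad \mathcal F_\delta=\{f-g:\ f,g\in\mathcal F,\ \|f-g\|_2\le\delta\}.$$
We call $\gamma(\mathcal F)$ the Gaussian width of $\mathcal F$. The following standard facts will be used (see [9, 18]).

- A class $\mathcal F\subset\mathcal B$ is pregaussian if and only if $\gamma(\mathcal F_\delta)\to0$ as $\delta\to0$. It is Donsker if $\lim_{\delta\to0}\limsup_n\mathbb E\|\alpha_n\|_{\mathcal F_\delta}=0$.
- (Sudakov–Fernique.) If centered Gaussian vectors satisfy $\mathbb E(Y_a-Y_b)^2\le\mathbb E(Z_a-Z_b)^2$ for all $a,b$, then $\mathbb E\max Y_a\le\mathbb E\max Z_a$.

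Positive constants $c,C$ may depend on $d$, $s$ and $\mu$, and on the exponent $\theta$ below. The letters $g_i$ denote independent standard normal variables, independent of everything else.

As in [3], let
$$r_t(x)=\min\{r\ge0:\ \mu\{\rho(x,\cdot)\le r\}\ge t\},\qquad 0<t\le1,$$
and set $r_t=1$ for $t>1$. The function $r_t$ is 1-Lipschitz, and the open ball of radius $r_t(x)$ about $x$ has mass at most $t$. Put $V(t)=\int r_t^s\,d\mu$.

**Lemma 1.3.** *Let $0<\theta\le\frac12$. Then $e_n=O(n^{-\theta})$ if and only if $V(t)=O(t^\theta)$. Likewise, $e_n\asymp n^{-\theta}$ if and only if $V(t)\asymp t^\theta$ on $(0,1]$.*

**Proof.** The map $t\mapsto r_t(x)$ is the quantile function of $\rho(x,\xi_1)$. So $e_n=\mathbb EV(U_n)$, where $U_n$ is the minimum of $n$ independent uniform variables. This gives $e_n\ge V(1/n)/4$ for $n\ge2$. If $V(t)\le Ct^\theta$, it also gives $e_n\le Cn^{-\theta}$, and, for $K\ge1$,
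$$e_n\le V(K/n)+C(K/n)^{\theta-1}\,\mathbb EU_n\le V(K/n)+CK^{-1/2}n^{-\theta}.$$
For large $K$, the last inequality transfers a lower bound from $e_n$ to $V$. □

To prove that (a) is sufficient, we represent some sample points by others, using no point too often. A *forest* for $x_1,\dots,x_N\in S$ is a partition of $\{1,\dots,N\}$ into nodes with at most $D$ elements. The nodes are arranged in rooted trees, each node has at most $b$ children, and they carry weights $w(v)\ge0$. We require the following.

**(F1)** If $i\in v$ and $u$ is a proper ancestor of $v$, there are $a_{ij}\in[-1,1]$, $j\in u$, such that
$$\sup_{f\in\mathcal B}\Big|f(x_i)-\sum_{j\in u}a_{ij}f(x_j)\Big|$$
is at most the total weight of the path from $v$ to $u$, with $v$ included and $u$ excluded.

**(F2)** Each root has weight at least one.

**Lemma 1.4.** *Suppose that $V(t)=O(t^\theta)$, where $0<\theta\le\frac12$. Then there is a measurably chosen forest for $\xi_1,\dots,\xi_N$, with $D$ and $b$ independent of $N$, such that*
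$$\mathbb E\sum_vw(v)\le CN^{1-\theta}.$$

**Proof.** In case (L), order the points along a shortest path and root it at one end. The nodes are singletons. The root has weight one, and the weight of any other point is its distance from its parent. The assertion follows from (1.1) and Lemma 1.3.

In case (H), let $Q$ range over the half-open dyadic cubes of side $\ell(Q)\le1$. Let $\mathbf p(x)\in\mathbb R^D$ be the vector of all monomials of degree at most $m$. We define index sets $v_Q\subset J_Q$, starting with the unit cubes.

Let $J_Q$ consist of those $i$ with $\xi_i\in Q$ which belong to no $v_{Q'}$ with $Q'\supsetneq Q$. If $J_Q\ne\emptyset$, choose $v_Q\subset J_Q$ so that $(\mathbf p(\xi_j))_{j\in v_Q}$ is a basis of the span of $(\mathbf p(\xi_i))_{i\in J_Q}$, of maximal volume among such bases. Ties are broken lexicographically. As in Auerbach's lemma, Cramer's rule gives
$$\mathbf p(\xi_i)=\sum_{j\in v_Q}a_{ij}\,\mathbf p(\xi_j),\qquad |a_{ij}|\le1,\quad i\in J_Q .$$
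The set $v_Q$ is nonempty, so the procedure ends after at most $N$ generations. The nodes $v_Q$ inherit the dyadic tree structure, with $b=2^d$.

On $Q$, each $f\in\mathcal B$ is within $C\ell(Q)^s$ of a polynomial of degree at most $m$. The error in (F1) for $u=v_Q$ is therefore at most $(D+1)C\ell(Q)^s$. The path in (F1) contains a child of $v_Q$. So $w(v_Q)=C_1\ell(Q)^s$ satisfies (F1) and (F2) if $C_1$ is large.

Put $\Sigma(t)=\sum_{Q:\,\mu(Q)\ge t}\ell(Q)^s$. Only occupied cubes give nodes, and so
$$\mathbb E\sum_vw(v)\le C_1\sum_Q\ell(Q)^s\min\{1,N\mu(Q)\}=C_1N\int_0^{1/N}\Sigma(t)\,dt .$$
It remains to show that
$$\Sigma(t)\le Ct^{\theta-1}. \tag{1.2}$$

Let $\Lambda=4\cdot9^d$ and $K=3^d\Lambda$, and let $3Q$ be the concentric triple of $Q$. Consider the cubes with $\mu(Q)\ge t$. If $\mu(3Q)<Kt$, then $r_{Kt}\ge\ell(Q)$ on $Q$. These cubes contribute to $\Sigma(t)$ at most
$$t^{-1}\int\sum_{Q\ni x,\ \ell(Q)\le r_{Kt}(x)}\ell(Q)^s\,\mu(dx)\le Ct^{-1}V(Kt).$$
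If $\mu(3Q)\ge Kt$, one of the $3^d$ cubes forming $3Q$ has mass at least $\Lambda t$, and each such cube arises from at most $3^d$ cubes $Q$. Hence
$$\Sigma(t)\le Ct^{\theta-1}+3^d\,\Sigma(\Lambda t).$$
Since $3^d\Lambda^{\theta-1}\le\frac12$ and $\Sigma$ vanishes on $(1,\infty)$, iteration gives (1.2). □

The next inequality is the main step. Its proof uses a parking process on the forest; for such processes on trees see [6].

**Lemma 1.5.** *Under the assumption of Lemma 1.4 there is an integer $K_0\ge2$ such that, for all $\mathcal F\subset\mathcal B$ and all integers $n\ge1$, $N\ge K_0n$,*
$$\mathbb E\|\mu_n-\mu\|_{\mathcal F}\le C\left(\frac{\gamma(\mathcal F)}n\Big(\frac N{\log(N/n)}\Big)^{1/2}+N^{-\theta}\right). \tag{1.3}$$

**Proof.** We may assume that $\mathcal F$ is finite and symmetric. Take the forest of Lemma 1.4, and put
$$\lambda=2^{b+2},\qquad K_0=D\lambda^2,\qquad q_0=1/K_0 .$$
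Independently of the sample and of one another, colour the indices $1,\dots,N$ red with probability $q_0$, and blue otherwise. Call a node red if it contains a red index, and blue if it does not.

Each red node sends one request towards the root. A blue node accepts one of the requests which reach it, chosen by a fixed rule, and passes the others on. A request which leaves the root is lost.

Let $\phi(v)$ be the number of requests leaving $v$. Put $\zeta_v=1$ for red and $\zeta_v=-1$ for blue nodes. Then
$$\phi(v)=\Big(\zeta_v+\sum_{u\text{ child of }v}\phi(u)\Big)_+ .$$
By induction, if $\phi(v)>0$ then $\phi(v)=\sum_{u\in T}\zeta_u$ for some subtree $T$ with top node $v$. There are at most $2^{bk}$ such subtrees with $k$ nodes: list the nodes in depth-first order and record which children of each belong to $T$. Given the sample, the $\zeta_u$ are independent, and
$$\mathbb E\lambda^{\zeta_u}\le Dq_0\lambda+\lambda^{-1}=2^{-b-1}.$$
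Since $x_+\le\lambda^x$, it follows that
$$\mathbb E\big(\phi(v)\mid\xi_1,\dots,\xi_N\big)\le\sum_{k\ge1}2^{bk}2^{-(b+1)k}=1 .$$

Let $i$ be a red index. If the request of its node is accepted at $u$, put $\sigma_i(f)=\sum_{j\in u}a_{ij}f(\xi_j)$. If it is lost, put $\sigma_i=0$. By (F1) and (F2),
$$\sum_{i\text{ red}}\max_{f\in\mathcal F}|f(\xi_i)-\sigma_i(f)|\le D\sum_vw(v)\phi(v).$$
A blue node serves at most $D$ red indices. Hence, for every function $f$,
$$\sum_{i\text{ red}}\sigma_i(f)^2\le D^2\sum_{j\text{ blue}}f(\xi_j)^2 .$$

We now average out the blue points. Let $\mathcal G$ be generated by the colours and the red points, and set $\kappa_i(f)=\mathbb E(\sigma_i(f)\mid\mathcal G)$. Given $\mathcal G$, the blue points are independent with law $\mu$. Jensen's inequality yields
$$\mathbb E\sum_{i\text{ red}}\max_{f\in\mathcal F}|f(\xi_i)-\kappa_i(f)|\le CN^{1-\theta}$$
and, for $f,f'\in\mathcal F$,
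$$\sum_{i\text{ red}}\big(\kappa_i(f)-\kappa_i(f')\big)^2\le D^2N\|f-f'\|_2^2 .$$
By the Sudakov–Fernique inequality, applied conditionally on $\mathcal G$,
$$\mathbb E\max_{f\in\mathcal F}\sum_{i\text{ red}}g_i\kappa_i(f)\le DN^{1/2}\gamma(\mathcal F).$$

Finally, we thin the red points. Let $q=n/(q_0N)\le1$, choose $z\ge0$ with $\mathbb P(|g_1|>z)=q$, and put $\eta_i=\operatorname{sign}(g_i)1\{|g_i|>z\}$. Then $\mathbb E(g_i\mid\eta_i)=m_q\eta_i$, where
$$m_q=\mathbb E\big(|g_1|\,\big|\,|g_1|>z\big)\ge c(\log(e/q))^{1/2}\ge c'(\log(N/n))^{1/2}.$$
Since $\mathbb E|\eta_i|=q$, another use of Jensen's inequality gives
$$\mathbb E\max_{f\in\mathcal F}\sum_{i\text{ red}}\eta_if(\xi_i)\le m_q^{-1}DN^{1/2}\gamma(\mathcal F)+CqN^{1-\theta}. \tag{1.4}$$

Let $R_k=\mathbb E\max_{f\in\mathcal F}\sum_{i\le k}\varepsilon_if(\xi_i)$, with independent random signs $\varepsilon_i$. This sequence is nonnegative and nondecreasing. The left side of (1.4) equals $\mathbb ER_Z$, where $Z$ is binomial with parameters $N$ and $n/N$. A binomial law with integer mean has that mean as a median [8], so $\mathbb ER_Z\ge R_n/2$. The symmetrization inequality $\mathbb E\|\mu_n-\mu\|_{\mathcal F}\le2R_n/n$ now gives (1.3). □

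We turn to the counterexamples. A *$t$-system* consists of finitely many functions $\varphi_j$, heights $0<h_j\le1$ and disjoint Borel sets $A_j$, such that
$$0\le\varphi_j\le h_j,\qquad\varphi_j=h_j\text{ on }A_j,\qquad\mu(\varphi_j>0)\le t,$$
and such that $\varphi_J=\max_{j\in J}\varphi_j$ belongs to $\mathcal B$ for every $J$. Here $\varphi_\emptyset=0$. Put
$$M=\sum_jh_j\mu(A_j),\qquad H=t\sum_jh_j .$$
Clearly $M\le\min(1,H)$. The next lemma uses the classical device of fitting a function to the sample (cf. [14]), with a restriction on the total height which keeps the Gaussian width small.

**Lemma 1.6.** *Given a $t$-system, let $nt\le\frac12$ and $nM\ge8$. The finite class $\mathcal F=\{\varphi_J:\sum_{j\in J}h_j\le2nM\}$ satisfies*
$$\mathbb P\big(\|\mu_n-\mu\|_{\mathcal F}\ge M/4\big)\ge\tfrac12,\qquad\gamma(\mathcal F)\le CnM\Big(t\log\frac H{ntM}\Big)^{1/2}.$$

**Proof.** The sum $Z=\sum_{i=1}^n\sum_jh_j1_{A_j}(\xi_i)$ has mean $nM$ and variance at most $nM$. So $|Z-nM|\le nM/2$ with probability at least $\frac12$. On this event, let $J$ be the set of $j$ for which $A_j$ contains a sample point. Then $\sum_Jh_j\le Z\le2nM$, and
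$$\mu_n(\varphi_J)-\mu(\varphi_J)\ge Z/n-tZ\ge M/4 .$$

Next, $|\varphi_J-\varphi_{J'}|\le\max_{j\in J\triangle J'}\varphi_j$, whence $\|\varphi_J-\varphi_{J'}\|_2^2\le t\sum_{J\triangle J'}h_j^2$. Since $0\in\mathcal F$, the Sudakov–Fernique inequality gives, for $z>0$,
$$\gamma(\mathcal F)\le2t^{1/2}\,\mathbb E\max_{J:\,\sum_Jh_j\le 2nM}\ \sum_{j\in J}h_jg_j\le2t^{1/2}\big(2nMz+e^{-z^2/2}H/t\big).$$
Here we used $g_j\le z+(g_j-z)_+$. Choose $z$ with $e^{z^2/2}=H/(ntM)$, and note that this ratio is at least 2. □

**Lemma 1.7.** *In (i) and (ii), let $0<t\le1$ and $V(t)>0$.*

(i) *In case (H) there is a $2t$-system with $M\ge cV(t)$ and $H\le C(V(t)+t)$.*

(ii) *In case (L), if $0<t'<t$ and $V(t')\le V(t)/12$, there is a $t$-system with $M\ge V(t)/8$ and $H\le(t/t')V(t)$.*

(iii) *In case (L), suppose that $V(t)=O(t^\theta)$ fails for every $\theta>0$. Then, for arbitrarily large $k$, there is a $(1/k)$-system with $M\ge k^{-1/5}$ and $H\le k$.*

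**Proof.** (i) For $k\ge0$, say that a dyadic cube $Q$ has level $k$ if it has side $2^{-k-3}$ and meets $\{2^{-k-1}<r_t\le2^{-k}\}$. For such a cube,
$$\mu(3Q)\le t,\qquad 2^{-k-2}<r_t<2^{-k+1}\ \text{ on }3Q .$$
Classify these cubes by their level modulo 3 and their lattice position modulo 3. Within each of the $3^{d+1}$ classes, the triples are disjoint. Hence there is a finite family with disjoint triples for which
$$\sum_Q2^{-k(Q)s}\mu(Q)\ge3^{-d-2}V(t),$$
where $k(Q)$ is the level of $Q$.

Let $\chi_Q$ be a translate and dilate of a fixed smooth function with values in $[0,1]$, equal to one on $Q$ and vanishing outside $2Q$. If $c_0$ is small, any sum of distinct bumps $c_02^{-k(Q)s}\chi_Q$ lies in $\mathcal B$. Indeed, each bump has Hölder norm at most $Cc_0$, and at most two bumps matter at any pair of points.

Divide the cubes of each level into groups with $\sum\mu(3Q)\le2t$, so that this sum is at least $t$ for all groups but one. Let $\varphi_j$ be the sum of the bumps in the $j$-th group, $h_j$ their common height, and $A_j$ the union of the cubes. Then $M\ge cV(t)$, and
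$$H\le2c_0\sum_{k\ge0}2^{-ks}\Big(t+\sum_{k(Q)=k}\mu(3Q)\Big)\le C\big(t+V(t)\big).$$

(ii) Let $S_0=\{r_t>6r_{t'}\}$, so that $\int_{S_0}r_t\,d\mu\ge V(t)/2$. For $y\in S_0$, the closed ball about $y$ of radius $r_t(y)/6$ has mass at least $t'$. Take a maximal disjoint family of these balls. It is finite; let $y_j$ be the centres, and put $h_j=r_t(y_j)/2$.

For each $x\in S_0$ there is a $j$ with $\rho(x,y_j)\le(r_t(x)+r_t(y_j))/6$. Assign $x$ to $A_j$ for the first such $j$. As $r_t$ is 1-Lipschitz, we have $r_t(x)\le4h_j$ and $\rho(x,y_j)\le h_j$ on $A_j$. The functions
$$\varphi_j=\min\{h_j,\ (2h_j-\rho(\cdot,y_j))_+\}$$
therefore form a $t$-system with $M\ge V(t)/8$. On the $j$-th ball $r_t\ge h_j$, so $t'\sum_jh_j\le V(t)$.

(iii) For $0<a<1$, let $\mathcal N(a)$ be the least number of closed balls of radius $a$ which cover mass at least $1-a$. It is finite and nonincreasing in $a$. Points of a covering ball of mass at least $t$ have $r_t\le2a$, and so $V(t)\le3a+t\mathcal N(a)$. By assumption, then, $a^{10}\mathcal N(a)$ is unbounded as $a\to0$.

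We use the argument of Borel's growth lemma. Put $\delta(a)=\mathcal N(a)^{-1/10}$. Start from an arbitrarily small $a_0$ with $\delta(a_0)\le a_0/8$, and let $a_{i+1}=a_i-2\delta(a_i)$. As long as $\mathcal N(a_{i+1})>\mathcal N(a_i)^2$, the steps are at least halved each time, so the $a_i$ stay above $a_0/2$. This cannot continue forever, because $\mathcal N(a_0/2)<\infty$. We obtain $a$ such that, with $k=\mathcal N(a)\ge\mathcal N(a_0)$ and $\delta=k^{-1/10}$,
$$a>2\delta,\qquad\mathcal N(a-2\delta)\le k^2 .$$

Select closed balls of radius $a-\delta$ one at a time, as long as some such ball has mass greater than $1/k$ outside those already selected. Let $Y$ be the set of their centres. It has fewer than $k$ points, so $\mu\{\rho(\cdot,Y)>a\}>a$. Here $\rho(\cdot,\emptyset)=\infty$.

Let $y_j$ be the centres of a covering which realizes $\mathcal N(a-2\delta)$. Put $h_j=\delta$ and
$$\varphi_j=\min\{\delta,\ (\rho(\cdot,Y)-a+\delta)_+,\ (a-\delta-\rho(\cdot,y_j))_+\}.$$
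Since the selection has stopped, $\mu(\varphi_j>0)\le1/k$. The set where $\rho(\cdot,Y)>a$ and $\min_j\rho(\cdot,y_j)\le a-2\delta$ has mass at least $2\delta$. It can be partitioned into sets $A_j$ on which $\varphi_j=\delta$. Thus $M\ge2\delta^2$ and $H\le k\delta$. □

**Proof of Theorem 1.1.** Assume (a), and let $\mathcal F\subset\mathcal B$ be pregaussian. Apply Lemma 1.5 to $\frac12\mathcal F_\delta\subset\mathcal B$, with $\theta=\frac12$ and $N=Kn$, $K\ge K_0$. This gives
$$\sup_n\mathbb E\|\alpha_n\|_{\mathcal F_\delta}\le C\big(K^{1/2}\gamma(\mathcal F_\delta)+K^{-1/2}\big).$$
Letting first $\delta\to0$ and then $K\to\infty$ proves (b). That (b) implies (c) is clear.

Now suppose that (a) fails, so that $V(t)/t^{1/2}$ is unbounded. We claim that there are $t$-systems for which
$$\omega:=M^2/t\ge1\qquad\text{and}\qquad\epsilon:=\omega^{-1}\log(e\omega H/M)\ \text{ is arbitrarily small.}$$

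In case (H), use Lemma 1.7(i) at points where $V(t)/t^{1/2}$ is large. Then $\omega$ is large and $H/M$ is bounded.

In case (L), suppose first that $V(t)=O(t^\theta)$ for some $\theta>0$. Necessarily $\theta<\frac12$. Given $t_0\le1$, choose $t\le t_0$ with
$$V(t)t^{-\theta}\ge\tfrac12\sup_{u\le t_0}V(u)u^{-\theta}.$$
Then $V(t)/t^{1/2}\ge\frac12V(t_0)/t_0^{1/2}$, and $V(t')\le V(t)/12$ for $t'=24^{-1/\theta}t$. So Lemma 1.7(ii) again gives large $\omega$ with bounded $H/M$. If there is no such $\theta$, Lemma 1.7(iii) gives $\omega\ge k^{3/5}$ and $\omega H/M=HM/t\le k^2$. The claim follows.

For such a system put $n=\lceil\epsilon^{-1/4}M^{-2}\rceil$. Then
$$\omega^{-1}\le nt\le2\epsilon^{3/4},\qquad nM\ge\epsilon^{-1/4}.$$
For small $\epsilon$, Lemma 1.6 yields a finite class $\mathcal F$ with
$$\gamma(\mathcal F)\le C\epsilon^{1/4},\qquad\mathbb P\big(\|\alpha_n\|_{\mathcal F}\ge\epsilon^{-1/8}/4\big)\ge\tfrac12 .$$

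Take a sequence of these classes with $\sum\epsilon^{1/4}<\infty$. Their union is a sequence tending to zero in $L^2(\mu)$, along which $W$ tends to zero almost surely. So the union is pregaussian, and it violates (c). □

**Proof of Corollary 1.2.** If $r_t(x)>2^{-k}$, the dyadic cube of side $2^{-k}$ containing $x$ has mass less than $t$. Consequently
$$V(t)\le2^s\sum_{k\ge1}2^{-ks}\sum_j\min(p_j,2^{kd}t). \tag{1.5}$$
Under (0.2) we have $\sum_j\min(p_j,u)\le Cu^{1/2}$ for all $u>0$, so (1.5) gives (a) when $s>d/2$. Conversely, (a) and (1.2) give $\#\{j:p_j\ge t\}\le Ct^{-1/2}$, which is (0.2). This proves (i).

Part (ii) follows from (1.5) and the bound $\sum_k2^{-kd/2}\min(p,2^{kd}t)\le C(pt)^{1/2}$.

For (iii), recall that the Hardy–Littlewood maximal function of $\mu$ is finite Lebesgue almost everywhere. It is therefore bounded on a set of positive $\mu$-measure. On this set $r_t\ge ct^{1/d}$, whence $V(t)\ge ct^{s/d}$.

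Finally, let $d=1$. Every Stute class lies in a multiple of the ball with $s=1$, and every subset of the ball with $s=2$ is a Stute class. Apply (i) to both balls. □

## 2. Distances of probability measures

In case (L), the dual bounded Lipschitz distance $\|\mu_n-\mu\|_{\mathcal B}$ has expectation at least $e_n$. To see this, take $f$ to be the distance to the sample. We now ask how much is gained by restricting the test functions to a class of bounded Gaussian width. Put
$$\Delta_n(\Gamma)=\sup\big\{\mathbb E\|\mu_n-\mu\|_{\mathcal F}:\ \mathcal F\subset\mathcal B,\ \gamma(\mathcal F)\le\Gamma\big\}.$$

**Theorem 2.1.** *In case (L) or (H), suppose that $e_n\asymp n^{-\theta}$.*

(i) *Let $0<\theta<\frac12$. Then, as $n\to\infty$,*
$$\Delta_n(1)\asymp\tau_n:=(n^2\log n)^{-\theta/(1+2\theta)} .$$
*Each fixed pregaussian $\mathcal F\subset\mathcal B$ satisfies $\mathbb E\|\mu_n-\mu\|_{\mathcal F}=o(\tau_n)$. For every positive sequence $\tau_n'=o(\tau_n)$ there is a pregaussian $\mathcal F\subset\mathcal B$ for which $\|\mu_n-\mu\|_{\mathcal F}/\tau_n'$ is not stochastically bounded.*

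(ii) *Let $\theta=\frac12$. Then, for $0<\Gamma\le1/e$ and $n\ge n_0(\Gamma)$,*
$$n^{1/2}\Delta_n(\Gamma)\asymp\Gamma^{1/2}\big(\log(1/\Gamma)\big)^{-1/4},$$
*with constants independent of $\Gamma$ and $n$.*

**Proof.** For $N\ge K_0n$ put
$$\Gamma_{n,N}=nN^{-\theta-1/2}(\log(N/n))^{1/2}.$$
Lemma 1.5 states that
$$\Delta_n(\Gamma)\le C(1+\Gamma/\Gamma_{n,N})N^{-\theta}. \tag{2.1}$$

By Lemma 1.3, $V(t)\asymp t^\theta$. Lemma 1.7(i), or Lemma 1.7(ii) with a fixed ratio $t/t'$, therefore gives for every small $t$ a $t$-system with $M\asymp H\asymp t^\theta$. Take $t=1/N$. If $N$ and $nN^{-\theta}$ are large, Lemma 1.6 provides a finite class with
$$\gamma(\mathcal F)\le C\,\Gamma_{n,N},\qquad\mathbb P\big(\|\mu_n-\mu\|_{\mathcal F}\ge cN^{-\theta}\big)\ge\tfrac12 . \tag{2.2}$$
This class may be multiplied by any factor in $(0,1]$. Together with (2.1), this shows that $\Delta_n(\Gamma)\asymp N^{-\theta}$ whenever $\Gamma_{n,N}\asymp\Gamma$.

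For (ii), take $N=Kn$ with $K=\lceil K_0\Gamma^{-1}(\log(1/\Gamma))^{1/2}\rceil$. For the first assertion of (i), take
$$N=N_n=\big\lceil(n^2\log n)^{1/(1+2\theta)}\big\rceil .$$
Then $\log(N/n)\asymp\log n$, $\Gamma_{n,N}\asymp1$ and $nN^{-\theta}\to\infty$.

Now let $\theta<\frac12$ and let $\mathcal F$ be pregaussian. A finite $\delta$-net of $\mathcal F$ in $L^2(\mu)$ contributes $O(n^{-1/2})=o(\tau_n)$. Applying (1.3) to $\frac12\mathcal F_\delta$ with $N=KN_n$, we find
$$\limsup_n\tau_n^{-1}\,\mathbb E\|\mu_n-\mu\|_{\mathcal F}\le C\big(K^{1/2}\gamma(\mathcal F_\delta)+K^{-\theta}\big).$$
Let $\delta\to0$ and then $K\to\infty$.

For the last assertion of (i), multiply the class in (2.2), with $N=N_n$, by $(\tau_n'/\tau_n)^{1/2}$. Take the union of the resulting classes along a subsequence for which these factors are summable. As before, the union is pregaussian. □

As an example, take the Pareto law $\mu(x,\infty)=x^{-1/\beta}$, $x\ge1$, and any $s\ge1$. Then $V(t)\asymp t^{1/(1+\beta)}$. The upper bound follows from (1.5). The lower bound holds because $r_t(x)=1$ for $x\ge Ct^{-\beta/(1+\beta)}$. The conditions of [15] cover $\beta<\frac12$, and the full picture is now as follows.

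- For $\beta<1$, every Stute class is Donsker, by [5].
- For $\beta=1$, a Stute class is Donsker if and only if it is pregaussian.
- For $\beta>1$, every pregaussian Stute class has rate $o\big((n^2\log n)^{-1/(3+\beta)}\big)$, and no better bound holds for all of them.

For the uniform law on $[0,1]^d$ and $s\le d/2$ we have $\theta=s/d$. Thus $\Delta_n(1)\asymp(n^2\log n)^{-s/(d+2s)}$ when $s<d/2$, and part (ii) of the theorem applies when $s=d/2$.

## 3. Empirical characteristic functions

Let $f_u(x)=e^{\mathrm iux}$ on the real line. In [15, Section 3] the process $\alpha_n(f_u)$ is indexed by an arbitrary bounded set $I$ of frequencies. When $I$ is a compact interval, Marcus [10] proved, for every $\mu$, that the process converges weakly if and only if $u\mapsto G(f_u)$ has a continuous version. Among conditions on the sequence $(p_k^*)$, (0.2) is exactly what is needed to extend this criterion to all compact sets.

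**Theorem 3.1.** (i) *If $\mu$ satisfies (0.2) and $I$ is bounded, then $\{\alpha_n(f_u):u\in I\}$ converges in distribution in $\ell^\infty(I)$ whenever its Gaussian limit has a tight version.*

(ii) *Let $p_1\ge p_2\ge\cdots$ be a probability sequence with $k^2p_k$ unbounded, and let $\mu$ give mass $p_k$ to $x_k=2^{k^2}$. There is a countable compact set $I\subset[0,\pi]$ on which $G(f_u)$ has continuous paths, while $\sup_{u\in I}|\alpha_n(f_u)|$ is not stochastically bounded.*

**Proof.** The real and imaginary parts of the $f_u$, $u\in I$, form a Stute class. So (i) follows from Corollary 1.2.

For (ii), use case (L) on $S=\{x_k\}$, where all indicators belong to $\mathcal B$. Here $V(t)=\sum_{p_k<t}p_k$, and $V(t)/t^{1/2}$ is unbounded by Corollary 1.2(i) with $d=s=1$.

Take finitely many atoms with $p_k<t$ and total mass at least $V(t)/2$. Divide them into groups of mass at most $2t$, all but one of mass at least $t$. The indicators of the groups form a $2t$-system with $M\ge V(t)/2$ and $H\le2(M+t)$.

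The proof of Theorem 1.1 now produces a sequence of finite sets $J\subset\mathbb N$ with the following properties, where $1_J$ denotes the indicator of $\{x_k:k\in J\}$. Along the sequence, $\min J\to\infty$ and $G(1_J)\to0$ almost surely, but $\sup_J|\alpha_n(1_J)|$ is not stochastically bounded.

Put $u_J=\pi\sum_{k\in J}1/x_k$, and let $I$ consist of these points and 0. Since $u_J\to0$, the set $I$ is compact and 0 is its only accumulation point. The ratio $x_l/x_k$ is an even integer for $k<l$, and $\sum_{k>l}x_l/x_k\le4^{-l}$. Hence, on $S$,
$$f_{u_J}=1-2\cdot1_J+\psi_J,\qquad|\psi_J(x_l)|\le\min(\pi4^{-l},\,x_lu_J).$$
It follows that $\mathbb E\sup_J|\alpha_n(\psi_J)|\le\pi\sum_l4^{-l}$ for all $n$. So $\sup_{u\in I}|\alpha_n(f_u)|$ is not stochastically bounded.

On the other hand, $\sum_l4^{-l}|G(1_{\{l\}})|<\infty$ almost surely. By dominated convergence, $G(\psi_J)=\sum_l\psi_J(x_l)G(1_{\{l\}})\to0$. Therefore $G(f_{u_J})\to0=G(f_0)$ almost surely, which proves continuity on $I$. □
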